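# Learning Heterogeneous Sparsity on Ill-Conditioned Attractive Gaussian Designs

Claude

*Autonomous unpublished manuscript*

## Abstract

Voxel-based disease models combine large lesions, which have positive coefficients, with scattered voxels of procedural bias. Han et al. (2025) analyze this heterogeneous sparsity under irrepresentable and restricted convexity conditions. We show that, for prediction, the sign of the lesions replaces both conditions when the $p$ voxels are Gaussian and *attractive*, meaning that their partial correlations are non-negative.

Consider non-negative combinations of $r$ regions from a list of $N$, each of volume at most $V$, plus $k$ arbitrary voxels. We give a polynomial-time algorithm that predicts a sub-Gaussian response of unit scale within $\varepsilon$ of the best such signal from $O\big((r\min(V,k)+k)\,\varepsilon^{-2}\log(N+p)\big)$ samples. The covariance is unknown, and its condition number enters only the running time, logarithmically. With signed lesions, or with merely non-negative correlations, the problem is as hard as sparse regression with an arbitrary covariance.

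The two costs cannot simply be added. For $V\ge4$, $\sqrt k\le r\le\mathrm{poly}(k)$ and fixed $\gamma\in(0,1/2)$, estimators of degree $k^\gamma$ in the list of regions need order $r\min(V,k^{1/2-\gamma})$ samples, even with independent voxels. For $V\le k^{1/2-\gamma}$, this matches the term $rV$ of our bound up to a logarithm.

## 1 INTRODUCTION

Two kinds of features predict Alzheimer's Disease from structural MRI. Lesions occupy whole anatomical regions and share one sign. Procedural bias, an artifact of preprocessing, is scattered and has the opposite sign (Sun et al., 2017). Han et al. (2025) call this pattern *heterogeneous sparsity* and estimate it with a differential inclusion. Their consistency theorem assumes an irrepresentable condition and restricted strong convexity, and its error bound counts every voxel of every lesion.

These requirements are hardest to meet in images. Lesions are large, and neighboring voxels can be almost identical. A few negative voxels can therefore cancel nearly all the variance of a positive region, and the signal is the small remainder. Its coefficients can be arbitrarily large compared with its variance. Bounds based on a restricted eigenvalue, or on the size of the penalty, then say nothing.

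We ask whether the sign pattern itself makes the problem tractable. On attractive designs it does. After conditioning on the scattered voxels, the lesions are still non-negatively correlated, so they cannot cancel each other. The scattered voxels are unknown, but each region can be regressed on $O(k)$ substitutes, chosen without the labels, that work for every possible location of the bias.

The results are as follows.

- **Algorithmically**, heterogeneous sparsity is learnable in prediction error on every attractive Gaussian design. At constant accuracy, a lesion of any volume costs $O(k\log(N+p))$ samples. This covers linear and logistic responses (Theorem 4.5).
- **Structurally**, three features of this guarantee are essential: the sign of the lesions, attractiveness, and error measured on the scale of the response. Relaxing any one as in Theorem 4.7 would solve general sparse regression.
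- **Computationally**, the sum of the two structures is harder than its parts. Up to logarithms, they cost $r$ and $k$ samples separately, and $r+k$ together under exhaustive search. For $r=k$, low-degree estimators need $k^{3/2-\gamma}$ (Theorem 4.8).

## 2 RELATED WORKS

**Superposition of Structures.** The theory of Han et al. (2025) follows Osher et al. (2016) and Huang et al. (2020), which also assume irrepresentable conditions. General superposition models are analyzed under incoherence between their components (Gu and Banerjee, 2016). **In this paper**, the two components may cancel to any degree.

**Sign Constraints.** Meinshausen (2013) and Slawski and Hein (2013) showed that non-negativity regularizes least squares on positively correlated designs. Positivity also underlies recent algorithms for sums of ReLUs (Diakonikolas et al., 2026). We use the same absence of cancellation, but here it holds only after conditioning on an unknown set.

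**Ill-Conditioned Sparse Regression.** Efficient algorithms are known in several settings:

- the covariates and the response are jointly walk-summable (Kelner et al., 2020);
- the dependency graph has small treewidth (Kelner et al., 2021);
- the covariance has few outlying eigenvalues (Kelner et al., 2023);
- the support is random (Chandrasekaran et al., 2025).

For general covariances, no polynomial-time algorithm with $\mathrm{poly}(k,\log p)$ samples is known. **In contrast to these works**, we allow dense signals, worst-case supports, and any graph and spectrum, subject to attractiveness.

We borrow three ideas. The plan of building a dictionary in which every signal has small $\ell_1$ norm is from Kelner et al. (2023). The factorization in Lemma A.1 is from Boman et al. (2005). Our screening step is a forward–backward search in the style of Zhang (2011).

**Computational Lower Bounds.** We use the low-degree framework (Hopkins, 2018; Schramm and Wein, 2022) in its coordinate-degree form (Kunisky, 2024). Our hard instance adapts the planted non-expanding sets of Applebaum et al. (2010). Buhai et al. (2024) give evidence of a gap for ordinary sparsity under a correlated design. Ours arises with identity covariance.

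## 3 METHODOLOGY

**Problem Setup.** We observe independent copies of $(x,y)$, where $x\sim\mathcal N(0,\Sigma)$ lists $p\ge2$ voxels and $\Sigma\succ0$ is unknown. An *atlas* $\mathcal A$ is a known list of $N$ subsets of $[p]$, called regions, each of size at most $V$. Regions may overlap: for example, $\mathcal A$ may contain all boxes or all balls in the image. For integers $r,k\ge1$, define

$$
\mathcal H(r,k):=\Big\{\sum_{A\in R}c_A1_A+\nu:\ R\subset\mathcal A,\ |R|\le r,\ c_A\ge0,\ \|\nu\|_0\le k\Big\}.
$$

The sum models the lesions, and $\nu$ models the procedural bias. We allow either sign for $\nu$. The goal is to compete with $\mathcal H(r,k)$ in the risk $\mathcal R(w):=\mathbb E(y-\langle x,w\rangle)^2$.

**Notations.** We write $\|w\|_M^2:=w^\top Mw$, and $\mathrm{dist}_M$ for the induced distance. The space of vectors supported on $T$ is $\mathbb R^T$. The letter $C$ denotes absolute constants.

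### 3.1 Screened Dictionary Regression

The algorithm takes $r$, $k$, an accuracy $\varepsilon$, and the constant $\kappa\ge1$ of Assumption 4.1 below. Set

$$
m:=\lceil5200\kappa^2k\rceil,\qquad s:=r\min(V,k)+k,\qquad\rho:=750\kappa^2\sqrt s .
$$

Split $2n$ samples into halves. Let $X$ be the design matrix of the first half, and write $\|w\|_X^2:=\|Xw\|_2^2/n$.

**Step 1: Screen each region.** If $|A|\le m$, put $v_A:=1_A$. Otherwise define

$$
L_A(T):=\min_{v\in\mathbb R^T}\|1_A-v\|_X^2
$$

and start from any set $T$ of $m$ voxels. While some exchange of at most two elements of $T$ reduces $L_A(T)$ by a fraction at least $1/(72\kappa k)$, make that exchange. Let $v_A$ be the minimizer for the final $T$. In both cases put $u_A:=1_A-v_A$.

**Step 2: Build the dictionary.** Let $\mathcal D$ contain $u_A/\|u_A\|_X$ for every non-zero $u_A$. Add an $X$-orthonormal basis of $\mathbb R^{\{i,j\}}$ for every pair $i<j$. Then $|\mathcal D|\le N+p^2$. Define

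$$
\|w\|_{\mathcal D}:=\min\Big\{\|\alpha\|_1:w=\sum_{d\in\mathcal D}\alpha_dd\Big\}.
$$

**Step 3: Fit.** On the second half, minimize the mean squared error over $\|w\|_{\mathcal D}\le\rho$ to within $\varepsilon/2$ by the Frank–Wolfe method. Return the result $\hat\beta$.

## 4 THEORETICAL ANALYSIS

We state the assumptions in Sec. 4.1, analyze the dictionary in Sec. 4.2, and give the main guarantee in Sec. 4.3. Sec. 4.4 and Sec. 4.5 give the lower bounds. All proofs are in the supplement.

### 4.1 Assumptions

A *Stieltjes matrix* is a symmetric positive definite matrix with non-positive off-diagonal entries. A covariance is *attractive* if its inverse is Stieltjes.

**Assumption 4.1 (Design).** There is an attractive $\Gamma$ with $\Gamma\preceq\Sigma\preceq\kappa\Gamma$.

Attractive designs have $\kappa=1$, whatever their condition number $\mathrm{cond}(\Sigma)$. They include Gaussian free fields on arbitrary weighted graphs, with arbitrary voxel scales. The parameter $\kappa$ only adds robustness.

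**Assumption 4.2 (Response).** $\mathbb E\exp(y^2)\le2$.

This fixes the unit of $y$. It holds for centered Gaussian responses of variance at most $3/8$, and for labels $\pm1/2$.

### 4.2 Representation in the Dictionary

Let $\mathcal E$ be the event that

$$
\tfrac12\|w\|_\Sigma^2\le\|w\|_X^2\le2\|w\|_\Sigma^2\tag{1}
$$

for all $w=t1_A+v$ with $A\in\mathcal A$, $t\in\mathbb R$ and $\|v\|_0\le m+k+2$.

**Proposition 4.3 (Screening).** *Under Assumption 4.1 and on $\mathcal E$, Step 1 makes $O(\kappa k\log(p\,\mathrm{cond}(\Sigma)))$ exchanges per region. For every $A\in\mathcal A$ and every $S$ with $|S|\le k$,*

$$
\|u_A\|_X^2\le8\kappa\,\mathrm{dist}_\Gamma(1_A,\mathbb R^S)^2 .
$$

**Proposition 4.4 (Representation).** *Under Assumption 4.1 and on $\mathcal E$, every $\beta\in\mathcal H(r,k)$ satisfies $\|\beta\|_{\mathcal D}\le\rho\|\beta\|_\Sigma$.*

The right-hand side depends on the variance that remains after cancellation. The separate variances of the lesions and of the bias do not appear.

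### 4.3 Consistency without Conditioning

**Theorem 4.5 (Main result).** *Let Assumptions 4.1 and 4.2 hold, let $\varepsilon,\delta\in(0,1)$, and suppose that*

$$
n\ge C\kappa^4\,\frac{r\min(V,k)+k}{\varepsilon^2}\,\log\frac{N+p}{\delta}.
$$

*With probability at least $1-\delta$, the algorithm uses $\mathrm{poly}(n,p,N,\log\mathrm{cond}(\Sigma))$ arithmetic operations and*

$$
\mathcal R(\hat\beta)\le\inf_{\beta\in\mathcal H(r,k)}\mathcal R(\beta)+\varepsilon .
$$

The theorem assumes no model for $y$ given $x$. Under a generalized linear model, it gives estimation.

**Corollary 4.6.** *Suppose also that $\mathbb E[y\mid x]=g(\langle x,\beta^*\rangle)$, with $g$ strictly increasing and $0\ne\beta^*\in\mathcal H(r,k)$. There is a $\lambda>0$, equal to $1$ in the linear model, such that on the event of Theorem 4.5:*

1. *$\|\hat\beta-\lambda\beta^*\|_\Sigma^2\le\varepsilon$.*
2. *$\mathrm{sign}(\hat\beta_i)=\mathrm{sign}(\beta_i^*)$ whenever $(\lambda\beta_i^*)^2\,\mathrm{Var}(x_i\mid x_{-i})>\varepsilon$.*

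*Moreover, every connected voxel graph has an explicit atlas with $N\le p^2$ and the following property. If the positive part of $\beta^*$ changes across at most $t$ edges, and its negative part is $k$-sparse, then $\beta^*\in\mathcal H(2t+1,k)$.*

The last statement covers the signal model of Han et al. (2025), without requiring the positive part to be sparse.

### 4.4 Necessity of the Sign Structure

*General sparse regression* is the following problem. We are given $\Omega\succ0$ in dimension $d$. We observe $\xi\sim\mathcal N(0,\Omega)$ and $y=\langle w,\xi\rangle+\mathcal N(0,1)$, where $\|w\|_0\le t$ and $\|w\|_\Omega\le1$. We must achieve $\|\hat w-w\|_\Omega^2\le\varepsilon$ with probability $2/3$, in polynomial time, from $\mathrm{poly}(t,\log d,1/\varepsilon)$ samples.

Call a learner for $y=\langle x,\beta^*\rangle+\mathcal N(0,1)$ *efficient* if it achieves $\|\hat\beta-\beta^*\|_\Sigma^2\le\varepsilon$ with probability $3/4$, in polynomial time, from $\mathrm{poly}(r,k,\log(N+p),1/\varepsilon)$ samples. It may be given $\Sigma$. In both definitions, the time may depend polynomially on logarithms of condition numbers and norms.

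**Theorem 4.7.** *An efficient learner for any one of the following classes solves general sparse regression.*

1. ***Signed lesions:*** *$\Sigma$ is attractive, the $c_A$ have arbitrary signs, $\nu=0$ and $\|\beta^*\|_\Sigma\le2$.*
2. ***Error on the scale of the noise:*** *$\Sigma$ is attractive, $c_A\ge0$, $\nu=0$ and $\|\beta^*\|_\Sigma$ is unrestricted.*
3. ***Non-negative correlations:*** *$\Sigma$ is entrywise non-negative, $c_A\ge0$, $\nu\le0$ and $\|\beta^*\|_\Sigma\le2$.*

*In items 1 and 2, it suffices to treat nearest-neighbor fields on a planar grid, with rows as the regions.*

### 4.5 The Price of Heterogeneity

Taking $k=1$ or $r=1$ in Theorem 4.5 shows that each structure alone has nearly linear cost. Exhaustive least squares learns their sum to constant accuracy from $O((r+k)\log(N+p))$ samples, by the usual union bound over subspaces. One might therefore expect the product in Theorem 4.5 to be removable.

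A function has *degree $D$ in the atlas* if it is a sum of terms that each depend on at most $D$ regions. This includes all polynomials of degree $D$ in the incidence matrix. The dependence on other arguments is unrestricted.

**Theorem 4.8.** *Fix $\gamma\in(0,1/2)$ and $b\ge1$. Let $k$ be large enough, and let $r,h$ be integers with $\sqrt k\le r\le k^b$ and $2\le h\le k^{1/2-\gamma}$. There are two laws $\mathsf P,\mathsf Q$ for $(\mathcal A,\beta^*)$, with $V=2h$, $p=2rh$, $N\le k^{O_{\gamma,b}(1)}$ and $\|\beta^*\|_2=1$. Under $\mathsf P$, we have $\beta^*\in\mathcal H(r,k)$ with $\nu\le0$.*

*Given at most $rh/100$ samples of $x\sim\mathcal N(0,I)$ and $y=\langle x,\beta^*\rangle+\mathcal N(0,1)$, the following hold.*

1. ***Estimation:*** *Every estimator of degree at most $k^\gamma$ in the atlas has $\mathbb E_{\mathsf P}\|\hat\beta-\beta^*\|_2^2\ge1/9$.*
2. ***Reduction:*** *Any learner with $\|\hat\beta-\beta^*\|_2^2\le1/8$ with probability $2/3$ under $\mathsf P$ yields, in one call, a test between $\mathsf P$ and $\mathsf Q$ with advantage at least $1/2$.*
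3. ***Testing:*** *Every real $f(\mathcal A,\beta^*)$ of degree at most $k^\gamma$ in the atlas has $|\mathbb E_{\mathsf P}f-\mathbb E_{\mathsf Q}f|\le4\sqrt{\mathrm{Var}_{\mathsf Q}(f)/k}$.*

Item 1 is unconditional. Item 2 extends the bound to all polynomial-time learners if $\mathsf P$ and $\mathsf Q$ are computationally indistinguishable, and item 3 is evidence for that hypothesis. For regions smaller than $k^{1/2-\gamma}$, a low-degree estimator thus pays for every lesion voxel in the worst case, as if it had no atlas.

## 5 CONCLUSIONS

On attractive Gaussian designs, the signs in heterogeneous sparsity make efficient prediction possible without irrepresentable or eigenvalue conditions. The scattered voxels have a price, since they raise the cost of each lesion for low-degree estimators.

**Limitations and Future work.** For large regions, our bounds on the cost of a lesion are $k^{1/2-\gamma}$ and $k$, and we have not closed this gap. The estimator is not sparse, and it recovers signs only at the voxels described in Corollary 4.6. Attractiveness is a modeling assumption that smoothing may violate. The constants are not optimized, and we report no experiments.

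---

# Supplementary Materials

## A SUPPORTING LEMMAS

We use two standard facts (Berman and Plemmons, 1994). The inverse of a Stieltjes matrix is entrywise non-negative. Principal submatrices and Schur complements of a Stieltjes matrix are Stieltjes. In particular, $(\Gamma_{UU})^{-1}$ is Stieltjes for every $U$.

Let $\Pi_T$ be the $\Gamma$-orthogonal projection onto $\mathbb R^T$. Take $T\subset U$, and put $J:=U\setminus T$ and $\Theta:=(\Gamma_{UU})^{-1}$. For $w,w'\in\mathbb R^U$, block inversion gives

$$
\langle w-\Pi_Tw,\ w'-\Pi_Tw'\rangle_\Gamma=w_J^\top(\Theta_{JJ})^{-1}w'_J .\tag{2}
$$

**Lemma A.1.** *Let $\Theta$ be a $q\times q$ Stieltjes matrix. Then $\Theta\preceq2\,\mathrm{diag}(\Theta)$. Every $w\in\mathbb R^q$ is a sum of 2-sparse vectors $w_l$ with $\sum_l\|w_l\|_{\Theta^{-1}}\le\sqrt q\,\|w\|_{\Theta^{-1}}$.*

*Proof.* The vector $t:=\Theta^{-1}\mathbf 1$ is positive. Comparing entries shows that

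$$
\Theta=\sum_{i<j}|\Theta_{ij}|t_it_j\Big(\frac{e_i}{t_i}-\frac{e_j}{t_j}\Big)\Big(\frac{e_i}{t_i}-\frac{e_j}{t_j}\Big)^{\!\top}+\sum_i\frac{e_ie_i^\top}{t_i}.
$$

Thus $\Theta=\sum_lf_lf_l^\top$ with 2-sparse $f_l$. Each term is at most twice its diagonal, which proves the first claim.

Put $\alpha_l:=f_l^\top\Theta^{-1}w$. Then $w=\sum_l\alpha_lf_l$ and $\sum_l\alpha_l^2=\|w\|_{\Theta^{-1}}^2$. Also $\sum_l\|f_l\|_{\Theta^{-1}}^2=\mathrm{tr}(\Theta^{-1}\Theta)=q$. Cauchy–Schwarz proves the second claim. □

**Lemma A.2 (Liaw et al., 2017).** *Let $Z$ have $n$ independent standard Gaussian rows, and let $z$ be one such row. For a bounded symmetric set $F$, with probability at least $1-2e^{-u^2}$,*

$$
\sup_{w\in F}\big|\|Zw\|_2-\sqrt n\|w\|_2\big|\le C\Big(\mathbb E\sup_{w\in F}\langle z,w\rangle+u\sup_{w\in F}\|w\|_2\Big).
$$

## B PROOF OF PROP. 4.3

There is nothing to prove if $|A|\le m$. Otherwise write $a:=1_A$. For every $T$ of size $m$, the vector $a$ has a unit entry outside $T$. Hence

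$$
\lambda_{\min}(\Sigma)/2\le L_A(T)\le2p\lambda_{\max}(\Sigma),
$$

which bounds the number of exchanges.

Fix $S$ with $|S|\le k$. Suppose that $L:=L_A(T)>8\kappa\|a-\Pi_Sa\|_\Gamma^2$. We show that an admissible exchange exists.

All vectors below are covered by (1), so they satisfy $\frac12\|w\|_\Gamma^2\le\|w\|_X^2\le2\kappa\|w\|_\Gamma^2$. In particular, $\|a-\Pi_Sa\|_X\le\sqrt L/2$. If $v'$ is the fit on a set $T'$ with $|T'|\le m+2$ and $L_A(T')\le L$, the triangle inequality gives

$$
\|v'-\Pi_Sa\|_\Gamma^2\le2\big(\tfrac32\sqrt L\big)^2=\tfrac92L.\tag{3}
$$

**Adding two voxels.** Let $v$ be the fit on $T$. Put $e:=a-v$ and $\Delta:=\Pi_Sa-v$. Then

$$
\langle e,\Delta\rangle_X=L-\langle e,a-\Pi_Sa\rangle_X\ge L/2 .
$$

Use (2) with $U=S\cup T$, and apply Lemma A.1 to $\Theta_{JJ}$. Modulo $\mathbb R^T$, this writes $\Delta$ as a sum of 2-sparse vectors $w_l$ with

$$
\sum_l\mathrm{dist}_\Gamma(w_l,\mathbb R^T)\le\sqrt k\,\|\Delta\|_\Gamma .
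$$

Let $G$ be the largest decrease of $L_A$ obtained by adding at most two voxels. Since $e$ is $X$-orthogonal to $\mathbb R^T$, we have $|\langle e,w_l\rangle_X|\le\sqrt G\,\mathrm{dist}_X(w_l,\mathbb R^T)$. Summing over $l$ and using (3),

$$
L/2\le\sqrt G\,\sqrt{2\kappa}\,\sqrt k\,\sqrt{9L/2}.
$$

Therefore $G\ge L/(36\kappa k)$.

**Removing one voxel.** Let $m<|T'|\le m+2$ and $L_A(T')\le L$, with fit $v'$. Put $U:=S\cup T'$, $J:=S\setminus T'$ and $\Theta:=(\Gamma_{UU})^{-1}$. Then

$$
(\Gamma_{T'T'})^{-1}=\Theta_{T'T'}-E,\qquad E:=\Theta_{T'J}(\Theta_{JJ})^{-1}\Theta_{JT'} .
$$

The matrix $E$ has rank at most $|J|$, and $0\preceq E\preceq\Theta_{T'T'}\preceq2\,\mathrm{diag}(\Theta_{T'T'})$. Hence $\sum_iE_{ii}/\Theta_{ii}\le2|J|$. At most $4|J|$ indices therefore have $E_{ii}>\Theta_{ii}/2$.

Since $|T'\cap S|+4|J|\le4k$, at least $m-4k$ indices $i\in T'\setminus S$ have $E_{ii}\le\Theta_{ii}/2$. For each of them, Pythagoras' theorem and (2) give

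$$
L_A(T'\setminus i)-L_A(T')=(v_i')^2\,\mathrm{dist}_X(e_i,\mathbb R^{T'\setminus i})^2\le\frac{2\kappa(v_i')^2}{\Theta_{ii}-E_{ii}}\le\frac{4\kappa(v'-\Pi_Sa)_i^2}{\Theta_{ii}} .
$$

Lemma A.1 gives $\Gamma_{UU}\succeq\frac12\mathrm{diag}(\Theta)^{-1}$. By (3), these costs sum to at most $36\kappa L$. One of them is therefore at most

$$
\frac{36\kappa L}{m-4k}\le\frac{L}{144\kappa k}.
$$

**The exchange.** Make the best addition, then remove at most two voxels to return to size $m$. The loss stays below $L$ throughout, so the removal bound applies each time. The net decrease is at least

$$
\frac{L}{36\kappa k}-\frac{2L}{144\kappa k}=\frac{L}{72\kappa k}.
$$

Thus Step 1 cannot stop at $T$. □

## C PROOF OF PROP. 4.4

A 2-sparse vector $w$ has $\|w\|_{\mathcal D}\le\sqrt2\|w\|_X\le2\sqrt\kappa\|w\|_\Gamma$. Applying Lemma A.1 on the support of an arbitrary $w$ gives

$$
\|w\|_{\mathcal D}\le2\sqrt{\kappa\|w\|_0}\,\|w\|_\Gamma .\tag{4}
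$$

If $V\le k$, then $\|\beta\|_0\le s$, and (4) finishes the proof.

Suppose that $V>k$. Write $\beta=\sum_{A\in R}c_A1_A+\nu$, and put

$$
S:=\mathrm{supp}(\nu),\qquad z_A:=1_A-\Pi_S1_A,\qquad d_A:=\|z_A\|_\Gamma .
$$

Use (2) with $U=[p]$ and $T=S$. The matrix $(\Theta_{JJ})^{-1}$ is entrywise non-negative, so $\langle z_A,z_{A'}\rangle_\Gamma\ge0$ for all regions $A,A'$. Since $c_A\ge0$,

$$
\|\beta\|_\Gamma^2\ge\|\beta-\Pi_S\beta\|_\Gamma^2=\Big\|\sum_{A\in R}c_Az_A\Big\|_\Gamma^2\ge\sum_{A\in R}c_A^2d_A^2 .
$$

By Cauchy–Schwarz,

$$
\sum_{A\in R}c_Ad_A\le\sqrt r\,\|\beta\|_\Gamma .\tag{5}
$$

The vectors $z_A$ depend on the unknown $S$. We replace them by the $u_A$:

$$
\beta=\sum_{A\in R}c_Au_A+\sum_{A\in R}c_A(z_A-u_A)+\Pi_S\beta .
$$

The three kinds of terms are bounded as follows.

- By Prop. 4.3, $\|u_A\|_{\mathcal D}\le\|u_A\|_X\le\sqrt{8\kappa}\,d_A$. Also $\|u_A\|_\Gamma\le4\sqrt\kappa\,d_A$.
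- The vector $z_A-u_A=v_A-\Pi_S1_A$ is $(m+k)$-sparse and has $\Gamma$-norm at most $5\sqrt\kappa\,d_A$. Since $\sqrt{m+k}\le73\kappa\sqrt k$, (4) gives $\|z_A-u_A\|_{\mathcal D}\le730\kappa^2\sqrt k\,d_A$.
- By (4), $\|\Pi_S\beta\|_{\mathcal D}\le2\sqrt{\kappa k}\,\|\beta\|_\Gamma$.

Summing and using (5), we obtain $\|\beta\|_{\mathcal D}\le735\kappa^2\sqrt{rk}\,\|\beta\|_\Gamma\le\rho\|\beta\|_\Sigma$. □

## D PROOFS OF THEOREM 4.5 AND COROLLARY 4.6

**Proof of Theorem 4.5.** The event $\mathcal E$ involves at most $Np^{m+k+2}$ subspaces, each of dimension at most $m+k+3$. Apply Lemma A.2 to their unit spheres after whitening. A union bound gives $\mathbb P(\mathcal E)\ge1-\delta/3$.

Condition on a first half in $\mathcal E$. Every $d\in\mathcal D$ then has $\|d\|_\Sigma\le\sqrt2$. Define

$$
\Phi(w):=\mathcal R(w)-\mathcal R(0)=\|w\|_\Sigma^2-2\,\mathbb E[y\langle x,w\rangle],
$$

and let $\Phi_n$ be its empirical version on the second half. Put

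$$
F:=\{w:\|w\|_{\mathcal D}\le\rho,\ \|w\|_\Sigma\le3\},\qquad\ell:=\log((N+p)/\delta).
$$

The set $\Sigma^{1/2}F$ has Gaussian width at most $C\rho\sqrt\ell$. By Lemma A.2, with probability $1-\delta/3$, the empirical and population norms differ by at most $C\rho\sqrt{\ell/n}$ on $F$.

Each $y\langle x,d\rangle$ has bounded sub-exponential norm. By Bernstein's inequality and a union bound over $\mathcal D$, with probability $1-\delta/3$, the linear terms of $\Phi_n$ and $\Phi$ differ by at most $C\rho\sqrt{\ell/n}$ on $F$. Our choice of $n$ therefore gives

$$
\sup_{w\in F}|\Phi_n(w)-\Phi(w)|\le\varepsilon/4.\tag{6}
$$

We claim that $\hat\beta\in F$. Otherwise some $w=t\hat\beta$ with $0<t<1$ lies in $F$ and has $\|w\|_\Sigma=3$. Convexity gives $\Phi_n(w)\le\varepsilon/2$. But $\mathbb Ey^2\le1$ gives $\Phi(w)\ge9-6=3$, contradicting (6).

The class $\mathcal H(r,k)$ is closed under non-negative scaling. The best non-negative multiple of any vector has $\Sigma$-norm at most $1$. So it suffices to compare with $\beta\in\mathcal H(r,k)$ such that $\|\beta\|_\Sigma\le1$. By Prop. 4.4, such a $\beta$ lies in $F$. Step 3 and (6) give $\Phi(\hat\beta)\le\Phi(\beta)+\varepsilon$.

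Finally, we bound the running time. Each exchange examines $O(m^2p^2)$ least squares problems, and Prop. 4.3 bounds the number of exchanges. The dictionary lies in $F$, so its elements have bounded empirical norm on the second half. Frank–Wolfe then needs $O(\rho^2/\varepsilon)$ iterations (Jaggi, 2013). □

**Proof of Corollary 4.6.** Put $u:=\langle x,\beta^*\rangle$. Since $\mathbb E[x\mid u]=\Sigma\beta^*u/\mathrm{Var}(u)$, we have

$$
\mathbb E[xy]=\lambda\Sigma\beta^*,\qquad\lambda:=\mathrm{Cov}(u,g(u))/\mathrm{Var}(u)>0 .
$$

Hence $\mathcal R(w)-\mathcal R(\lambda\beta^*)=\|w-\lambda\beta^*\|_\Sigma^2$, which proves item 1. Item 2 follows from $\|w\|_\Sigma^2\ge w_i^2\,\mathrm{Var}(x_i\mid x_{-i})$.

For the last statement, order the voxels by depth-first search of a spanning tree, as in Padilla et al. (2018). Let $\mathcal A$ consist of all intervals in this order. Each tree edge lies on at most two of the tree paths joining consecutive voxels. The positive part of $\beta^*$ thus has at most $2t$ jumps along the order. It is a non-negative combination of at most $2t+1$ intervals. □

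## E PROOF OF THEOREM 4.7

**An attractive embedding.** Let $W\in\mathbb R^{N\times d}$ be entrywise non-negative, let $z\sim\mathcal N(0,I_d)$, and let $0<\eta\le1$. With fresh standard Gaussians $g_{al}$, define voxels on an $N\times d$ grid by

$$
x_{al}:=(W_{al}+\eta)\big(z_l+\eta(g_{1l}+\dots+g_{al})\big).
$$

The columns are independent Gaussian random walks, rescaled by positive factors. The precision matrix of each column is tridiagonal, with non-positive off-diagonal entries. So $x$ is an attractive nearest-neighbor field. Its covariance is known, and $\log\mathrm{cond}(\Sigma)=O(\log(N(2+\max W)/\eta))$.

Let $\beta^*$ equal $c_a$ on row $a$, and put $\theta:=W^\top c$. Then

$$
\|\langle\beta^*,x\rangle-\langle\theta,z\rangle\|_{L^2}\le\zeta:=\eta\|c\|_1\sqrt d\,\big(1+(1+\max W)\sqrt N\big).
$$

Given $n$ samples with $y=\langle\theta,z\rangle+\mathcal N(0,1)$, generate $x$ and pass $(x,y)$ to the learner. These samples are within Kullback–Leibler divergence $n\zeta^2/2$ of the linear model with coefficient $\beta^*$.

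From the output, define $\hat\theta$ by $\mathbb E[\langle\hat\beta,x\rangle\mid z]=\langle\hat\theta,z\rangle$ for a fresh pair $(x,z)$. Conditional expectation contracts $L^2$, so

$$
\|\hat\theta-\theta\|_2\le\|\hat\beta-\beta^*\|_\Sigma+\zeta .
$$

Given a bound on $\|c\|_1$, choose $\eta$ so that $\zeta\le\min(\sqrt\varepsilon/2,\ 1/(10\sqrt n))$. Run the learner at accuracy $\varepsilon/4$. By Pinsker's inequality, $\|\hat\theta-\theta\|_2^2\le\varepsilon$ with probability at least $2/3$.

**The three reductions.** Take an instance of general sparse regression. Put $M:=\Omega^{1/2}$, with rows $M_j$, and $z:=M^{-1}\xi$. It suffices to estimate $Mw=\sum_jw_jM_j$ in Euclidean norm. We know that $\|w\|_1\le H:=\sqrt{t/\lambda_{\min}(\Omega)}$.

1. Let the rows of $W$ be the positive and negative parts $M_j^+$ and $M_j^-$. Then $Mw$ is a signed combination of at most $2t$ rows, with $\|c\|_1\le2H$. Also $\|\beta^*\|_\Sigma\le1+\zeta\le2$.

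2. Put $\mu:=\max_{j,l}|M_{jl}|$. Let the rows of $W$ be $\mu\mathbf 1\pm M_j$ and $\mu\mathbf 1$. Add $H\mu\langle\mathbf 1,z\rangle$ to $y$. The new coefficient vector is
$$
Mw+H\mu\mathbf 1=\sum_j|w_j|\big(\mu\mathbf 1+\mathrm{sign}(w_j)M_j\big)+(H-\|w\|_1)\mu\mathbf 1 .
$$
This is a non-negative combination of at most $t+1$ rows, with $\|c\|_1=H$. Estimate it and subtract $H\mu\mathbf 1$.

3. Use instead the $2d$ voxels $x_j^\pm:=\langle M_j^\pm,z\rangle+\eta g_j^\pm$, with singletons as regions. Their covariance is entrywise non-negative. Give $x_j^\pm$ the coefficient $\pm w_j$, so that at most $t$ coefficients have each sign. The argument above applies with $\zeta=2\eta H$.

In each case, $N$ and $p$ are polynomial in $d$. □

## F PROOF OF THEOREM 4.8

Put $q:=rh$, $D:=\lfloor k^\gamma\rfloor$ and $c:=\lceil(b+1)/\gamma\rceil$. Note that $c\ge3$ and $Dh\le\sqrt k\le r$.

**An expanding array.** There is a map $G:[r]\times[h]\to[k]$ such that any $j\le D$ rows contain at least $j(h-c)$ distinct values.

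To see this, draw the entries independently and uniformly. The probability that some $j$ rows contain at least $cj$ repeats is at most

$$
r^j\binom{jh}{cj}\Big(\frac{jh}k\Big)^{cj}\le\Big[r\Big(\frac{Dh^2}k\Big)^c\Big]^j\le k^{-j}.
$$

These bounds sum to less than one. Fix such a $G$.

**The two laws.** Group the $p=2q$ voxels into $q$ pairs. Let $B$ contain one uniformly random voxel from each pair, independently, and set $\beta^*:=1_B/\sqrt q$. Put

$$
\Lambda:=e(2h+1)q^c,\qquad M:=\lceil r\Lambda Dk\rceil,\qquad N:=rM .
$$

Each region is the set of letters of a word in $[p]^{2h}$.

Under $\mathsf Q$, the words $\omega=(\omega_1,\dots,\omega_N)$ are uniform and independent of each other and of $B$.

For $\mathsf P$, draw a uniform bijection $\pi:[r]\times[h]\to B$ and a uniform function $\varphi:[k]\to B^c$. For each $a\in[r]$, form a *planted word* by independently and uniformly interleaving the two sequences

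$$
(\pi(a,l))_{l\le h}\qquad\text{and}\qquad(\varphi(G(a,l)))_{l\le h}.
$$

Split $[N]$ into $r$ groups of size $M$. Let $R$ contain one independent uniform index from each group. Obtain $\omega'$ from $\omega$ by writing the $a$-th planted word at the index chosen in group $a$. The atlas under $\mathsf P$ is given by $\omega'$.

The planted regions cover each voxel of $B$ exactly once, and their other voxels lie in $\varphi([k])$. Therefore

$$
\beta^*=q^{-1/2}\sum_{A\text{ planted}}1_A+\nu,\qquad\nu\le0,\quad\|\nu\|_0\le k .
$$

**Lemma F.1.** *Given $B$, any $j\le D$ planted words have joint density at most $\Lambda^j$ with respect to uniform words.*

*Proof.* The words determine the interleavings, $jh$ values of $\pi$, and at least $j(h-c)$ values of $\varphi$. Any outcome thus has probability at most

$$
\binom{2h}h^{-j}\,q^{-j(h-c)}\prod_{i=0}^{jh-1}\frac1{q-i}.
$$

Its uniform probability is $(2q)^{-2hj}$. We have $4^h/\binom{2h}h\le2h+1$. Since $jh\le r\le q/2$, we also have

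$$
\prod_{i<jh}(1-i/q)^{-1}\le e^{(jh)^2/q}\le e^j .
$$

The ratio of the two probabilities is therefore at most $\Lambda^j$. □

**Lemma F.2.** *Fix $B$. Every vector-valued $f$ of degree at most $D$ in the words satisfies*

$$
\mathbb E\|f(\omega')-f(\omega)\|_2^2\le\frac{16}k\,\mathbb E\|f(\omega)\|_2^2 .
$$

*Proof.* Let $f=\sum_{|J|\le D}f_J$ be the Efron–Stein decomposition under the uniform law. Each $f_J$ depends only on the words indexed by $J$, and distinct terms are orthogonal. Write $\|f_J\|^2:=\mathbb E\|f_J(\omega)\|_2^2$.

Condition on $R$. For $I\subset R$, put $g_I:=\sum_{J:J\cap R=I}f_J$. This function depends only on the words in $I\cup R^c$, and it vanishes if $|I|>D$. By Lemma F.1,

$$
\mathbb E\|g_I(\omega')\|_2^2\le\Lambda^{|I|}\sum_{J:J\cap R=I}\|f_J\|^2 .
$$

We have $\sum_{\emptyset\ne I\subset R}r^{-|I|}\le e-1<2$. Weighted Cauchy–Schwarz then gives

$$
\mathbb E\big[\|f(\omega')-g_\emptyset(\omega')\|_2^2\,\big|\,R\big]\le2\sum_{J:J\cap R\ne\emptyset}(r\Lambda)^{|J\cap R|}\|f_J\|^2 .
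$$

Now average over $R$. Since $\mathbb P(I\subset R)\le M^{-|I|}$, the coefficient of $\|f_J\|^2$ becomes at most

$$
2\big[(1+r\Lambda/M)^D-1\big]\le2(e^{1/k}-1)\le4/k .
$$

The same bound holds with $\omega$ in place of $\omega'$. Since $g_\emptyset(\omega')=g_\emptyset(\omega)$, the triangle inequality in $L^2$ finishes the proof. □

**Lemma F.3.** *Under $\mathsf Q$, with $n\le q/100$ samples and $k$ large, every estimator has $\|\hat\beta-\beta^*\|_2^2\le1/8$ with probability at most $0.05$.*

*Proof.* The atlas and the design are independent of $B$. Each response has variance $2$, and its noise has variance $1$. The mutual information between $B$ and all observations is therefore at most $(n/2)\log2$.

Guess $B$ by choosing the larger coordinate of $\hat\beta$ in each pair. Each wrong pair contributes at least $1/(2q)$ to the squared error. An error of at most $1/8$ thus leaves at most $q/4$ wrong pairs.

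By Hoeffding's inequality, a fixed guess achieves this with probability at most $e^{-q/8}$. Fano's inequality bounds the success probability by

$$
\frac{(n/2+1)\log2}{q/8}\le0.05 .\qquad\square
$$

**Item 1.** Given $B$, the samples are independent of the atlas and have the same law under $\mathsf P$ and $\mathsf Q$. Condition on $B$ and the samples, and apply Lemma F.2 to $f=\hat\beta-\beta^*$. Averaging and using Lemma F.3, for large $k$,

$$
\mathbb E_{\mathsf P}\|\hat\beta-\beta^*\|_2^2\ge\Big(1-\frac4{\sqrt k}\Big)^2\,\mathbb E_{\mathsf Q}\|\hat\beta-\beta^*\|_2^2\ge\Big(1-\frac4{\sqrt k}\Big)^2\frac{0.95}8\ge\frac19 .
$$

**Item 2.** Given $(\mathcal A,\beta^*)$, simulate the samples and run the learner. Declare $\mathsf P$ if its squared error is at most $1/8$. This happens with probability at least $2/3$ under $\mathsf P$. By Lemma F.3, it happens with probability at most $0.05$ under $\mathsf Q$.

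**Item 3.** Apply Lemma F.2 to $f-\mathbb E_{\mathsf Q}f$ for each $B$. Then average over $B$ and use Cauchy–Schwarz. □
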